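\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\clip}{clip}
\newcommand{\inner}[2]{\langle #1 , #2 \rangle}

\title{\bfseries Invex Gradient Descent: A Short Proof of Its Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

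\begin{abstract}
Invex functions generalize convex functions by replacing the displacement $y-x$ with a kernel $\eta(y,x)$. Barik, Sra and Honorio proved that gradient descent along this kernel converges at the rate $\calO(1/k)$ for every step size below $2/L$, provided that the kernel obeys a triangle inequality. We prove their theorem in a few lines. One weighted sum of its three hypotheses shows that the usual Euclidean potential, with no geometric correction term, stops increasing after finitely many steps, and this is all that the rate requires. Other values of one weight give a slightly sharper form of their explicit bound and a linear rate under strong invexity. We also show by example that the extensions of the theorem in their paper do not hold as stated.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A number of non-convex problems in machine learning have no stationary points other than global minima. Such problems are called \emph{invex}~\citep{hanson,benisrael}. Invexity certifies that a stationary point is optimal, but it does not say how quickly one can be found. \citet{barik} addressed this question with a gradient method that moves along the invexity kernel. Their central result, Theorem~3.6 of their paper, is that this method converges at the rate $\calO(1/k)$ on smooth invex functions. In this paper we give a simpler proof of that theorem, under the same hypotheses and for the same step sizes.

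\paragraph{Related work.}
The proofs closest to ours all start from three inequalities: smoothness, a form of convexity, and a law of cosines. The last of these has an error term, equal to a constant $b$ times the squared length of the step. The proofs differ in how they dispose of it.

\citet{barik} sum the function gaps over the iterations. They bound the accumulated error by a second sum, of squared gradients, taken from their stationarity theorem. They then pass to the last iterate by monotonicity of the function values. For geodesically convex functions and step size $1/L$, \citet[Theorem~13]{zhang} cancel the error with a multiplier that depends on the curvature, and then also sum and use monotonicity. For convex functions and step size $1/L$, \citet[Theorem~3.3]{bansal} avoid these steps by showing that the potential $k(f(x_k)-f(x^*))+\frac L2\|x_k-x^*\|^2$ never increases. In an appendix, \citet{kim} carry this over to manifolds and step sizes at most $1/L$ by shifting $k$ by a curvature constant. These two potential arguments are the shortest we know. Each covers a special case of the theorem.

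We use the potential of Bansal and Gupta and the same three inequalities as all of these works. What we add is one elementary observation: \emph{the error term need not be cancelled or summed}. Its coefficient is fixed, while the weight on the descent inequality grows linearly with $k$. The potential is therefore eventually nonincreasing, whatever the value of $b$ and however close the step size is to $2/L$. A shift is needed only to make the constant explicit. That device is Kim and Yang's, and we claim no simplification of it.

\paragraph{Summary of contributions}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item We derive the theorem of \citet{barik}, including the explicit bound in their proof, from a single one-step inequality (Theorem~\ref{thm:main}). The proof relies on no auxiliary result. Table~\ref{tab:proofs} compares it with earlier proofs.
\item The same inequality gives a linear rate for strongly invex functions (Theorem~\ref{thm:strong}). It also handles negatively curved manifolds without a bound on the diameter (Corollary~\ref{cor:hadamard}).
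\item We give counterexamples to the contraction factor in their Theorem~3.8 and to their projected Theorems~C.5 and~C.6 (Example~\ref{ex:R} and Proposition~\ref{prop:projected}). Their Theorem~3.6 is unaffected.
\end{enumerate}

\begin{table}[!ht]
\caption{Proofs of the $\calO(1/k)$ rate and what they use beyond the three basic inequalities. The last row refers to the rate; our explicit constant uses a weight that depends on $b$.}
\label{tab:proofs}
\centering
\small
\begin{tabular}{lccccc}
\toprule
 & Function & Step & Sums of gaps & Monotonicity & Weights \\
 & class & size & or gradients & of $f(x_k)$ & tuned to $b$ \\
\midrule
\citet{bansal} & convex & $1/L$ & 0 & no & ($b=1$) \\
\citet{zhang} & g-convex & $1/L$ & 1 & yes & yes \\
\citet{kim} & g-convex & $(0,1/L]$ & 0 & no & yes \\
\citet{barik} & invex & $(0,2/L)$ & 2 & yes & no \\
This paper & invex & $(0,2/L)$ & 0 & no & no \\
\bottomrule
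\end{tabular}
\end{table}

\section{Invexity}
\label{sec:invexity}

We work in the setting of \citet{barik}. Let $\calC$ be a Riemannian manifold, without boundary, and let $f:\calC\to\real$ be differentiable. A \emph{kernel} assigns a tangent vector $\eta(y,x)\in T_x\calC$ to each pair $x,y\in\calC$. Inner products and norms are those of the tangent space in which the vectors lie. We assume no symmetry or continuity of $\eta$.

\begin{definition}[Invex and strongly invex functions]
The function $f$ is \emph{$\eta$-invex} if
\begin{align}
\label{eq:invex}
f(y)\ge f(x)+\inner{\eta(y,x)}{\nabla f(x)} \qquad \forall x,y\in\calC .
\end{align}
For $\mu>0$, it is \emph{$\mu$-strongly $\eta$-invex} if \eqref{eq:invex} remains true after $\frac\mu2\|\eta(y,x)\|^2$ is added on the right.
\end{definition}

\begin{definition}[$L$-smooth functions]
For $L>0$, the function $f$ is \emph{$L$-smooth} if
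\begin{align}
\label{eq:smooth}
f(y)\le f(x)+\inner{\eta(y,x)}{\nabla f(x)}+\frac L2\|\eta(y,x)\|^2 \qquad \forall x,y\in\calC .
\end{align}
\end{definition}

\section{First order algorithm}
\label{sec:algorithm}

In this section we recall the method and state its guarantees, beginning with the unconstrained case. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Invex gradient descent method}

A run of \emph{invex gradient descent} with step size $\alpha>0$ is any sequence $x_0,x_1,\dots$ in $\calC$ such that
\begin{align}
\label{eq:update}
\eta(x_{k+1},x_k)=-\alpha\nabla f(x_k) .
\end{align}
When this equation has several solutions $x_{k+1}$, any of them may be chosen.

\begin{example}[Convex and geodesically convex cases]
For $\eta(y,x)=y-x$ on $\real^n$, invexity is convexity and \eqref{eq:update} is gradient descent. For $\eta(y,x)=\Exp_x^{-1}(y)$ on a Hadamard manifold, invexity is geodesic convexity and \eqref{eq:update} is Riemannian gradient descent.
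\end{example}

\subsection{Convergence of invex gradient descent method}

The geometric hypothesis is Assumption~3.5 of \citet{barik}. In Euclidean space it is the law of cosines, with $b=1$ and $c=2$.

\begin{assumption}[Triangle inequality]
\label{assum:triangle}
There are constants $b,c>0$ such that
\begin{align}
\label{eq:triangle}
\|\eta(y,z)\|^2\le\|\eta(x,z)\|^2+b\|\eta(y,x)\|^2-c\inner{\eta(y,x)}{\eta(z,x)} \qquad \forall x,y,z\in\calC .
\end{align}
\end{assumption}

Given a run $(x_k)$ with $0<\alpha<2/L$ and a minimizer $x^*$ of $f$, we write
\begin{align*}
\Delta_k=f(x_k)-f(x^*),\qquad D_k=\|\eta(x_k,x^*)\|^2,\qquad \sigma=\frac1\alpha-\frac L2>0,\qquad \theta=\frac b\sigma .
\end{align*}

\begin{theorem}[Convergence of invex functions]
\label{thm:main}
Suppose that Assumption~\ref{assum:triangle} holds and that $f$ is $L$-smooth and $\eta$-invex, with a minimizer $x^*$. Every run of \eqref{eq:update} with $0<\alpha<2/L$ satisfies $\Delta_k=\calO(1/k)$. More precisely, if $\|\eta(x_0,x^*)\|\le M$, then
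\begin{align}
\label{eq:explicit}
D_k+(\theta+c\alpha k)\,\Delta_k\le\Big(1+\frac{\theta L}{2}\Big)M^2 \qquad \forall k\ge0 .
\end{align}
\end{theorem}

Discarding $D_k+\theta\Delta_k\ge0$ from \eqref{eq:explicit} leaves
\begin{align*}
\Delta_k\le\frac{1}{c\alpha k}\Big(1+\frac{b\alpha L}{2-L\alpha}\Big)M^2 \qquad \forall k\ge1,
\end{align*}
which is exactly the bound reached by \citet{barik}.

The proof adds \eqref{eq:triangle}, \eqref{eq:invex} and \eqref{eq:smooth} with weights $1$, $c\alpha$ and $t\ge0$. The result is
\begin{align}
\label{eq:key}
D_{k+1}+t\Delta_{k+1}\le D_k+(t-c\alpha)\Delta_k+(b-\sigma t)\,\|\eta(x_{k+1},x_k)\|^2 . \tag{$\star$}
\end{align}
With $t=c\alpha(k+1)$, the last term is nonpositive for large $k$, so $D_k+c\alpha k\Delta_k$ is bounded. Holding $t$ fixed instead gives our next result.

\begin{theorem}[Convergence of strongly invex functions]
\label{thm:strong}
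In Theorem~\ref{thm:main}, suppose also that $f$ is $\mu$-strongly $\eta$-invex, and put $\delta=\min\{1,\frac{c\alpha\mu}{2+\theta\mu}\}$. Then $D_k\le(1-\delta)^k(1+\frac{\theta L}{2})M^2$ for all $k\ge1$.
\end{theorem}

Theorem~3.8 of \citet{barik} assumes in addition that $\|\eta(y,x)\|^2\le R\|\eta(x,y)\|^2$ for all $x,y$, and that $\alpha<\min\{\frac{2}{R\mu c},\frac{c}{2bL}\}$. It asserts that $D_k\le(1-c\alpha R\mu/2)^kM^2$. Theorem~\ref{thm:strong} shows that linear convergence needs neither extra condition. Its constants differ from the asserted ones, which cannot hold in general.

\begin{example}[The factor $R$]
\label{ex:R}
Take $f(x)=x^2/2$ on $\real$ and $\eta(y,x)=y-x$, so that $L=\mu=b=1$ and $c=2$. The values $R=3$, $\alpha=1/4$ and $x_0=M=1$ are admissible. They give $D_1=9/16$, whereas the asserted bound is $1/4$. The original argument yields $1/R$ in place of $R$.
\end{example}

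\subsection{Projected invex gradient descent method}

For constrained problems, \citet{barik} use a kernel $\eta_1$ for the objective and a kernel $\eta_2$ for the feasible set $\calA$. The set $\calA$ is \emph{$\eta_2$-invex} if it contains every curve $\gamma:[0,1]\to\calC$ that has its endpoints in $\calA$ and satisfies
\begin{align}
\label{eq:curve}
(t-s)\,\dot\gamma(s)=\eta_2(\gamma(t),\gamma(s)) \qquad \forall s,t\in[0,1] .
\end{align}
With the projection $\rho(x)=\arg\min_{y\in\calA}\|\eta_2(y,x)\|$, their method is
\begin{align}
\label{eq:projected}
\eta_1(y_{k+1},x_k)=-\alpha\nabla f(x_k),\qquad x_{k+1}=\rho(y_{k+1}) .
\end{align}

\begin{assumption}[Contraction]
\label{assum:contraction}
For all $x,y\in\calC$, we have $\|\eta_1(\rho(y),\rho(x))\|\le\|\eta_1(y,x)\|$.
\end{assumption}

Their Theorems~C.5 and~C.6 state that both unconstrained rates carry over to \eqref{eq:projected} under this assumption, with $x^*$ now minimizing $f$ over $\calA$. The proofs reuse descent estimates that were established only for unconstrained steps. In fact, the method can stall at a point that is not optimal.

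\begin{proposition}[Contraction does not suffice]
\label{prop:projected}
Let $\calC=\real^2$, $\eta_1(y,x)=y-x$, $f(x)=\frac12\|x-(1,\sqrt5)\|^2$ and $\calA=[-1,1]\times\{0\}$. There is a smooth kernel $\eta_2$ such that $\calA$ is an $\eta_2$-invex set defined by $\eta_2$-invex constraints, Assumption~\ref{assum:contraction} holds, and \eqref{eq:projected} with $\alpha=\frac12$ and $x_0=(\frac12,0)$ gives $f(x_k)-\min_\calA f=\frac18$ for all $k$.
\end{proposition}

Here $L=\mu=b=R=1$ and $c=2$, so $\alpha=\frac12$ is admissible in both of those theorems.

\section{Applications}
\label{sec:applications}

The potential $D_k+c\alpha k\Delta_k$ does not involve $b$. The proof of the rate is therefore unchanged if, at step $k$, the triangle inequality holds only with a constant $b_k=o(k)$. This is useful in negative curvature, where the available constant grows with distance. Consider a Hadamard manifold with distance $d$ and sectional curvature at least $-\kappa^2$, where $\kappa>0$. By \citet[Lemma~6 and Corollary~8]{zhang}, any three points $x,y,z$ satisfy \eqref{eq:triangle} with
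\begin{align}
\label{eq:zeta}
\eta(y,x)=\Exp_x^{-1}(y),\qquad c=2,\qquad b=\frac{\kappa\, d(x,z)}{\tanh(\kappa\, d(x,z))}\le1+\kappa\, d(x,z),
\end{align}
where the quotient is read as $1$ if $x=z$.

\begin{corollary}[Geodesically convex functions on unbounded domains]
\label{cor:hadamard}
On such a manifold, let $f$ be $L$-smooth and geodesically convex, with a minimizer $x^*$. For every $0<\alpha<2/L$, the iterates of Riemannian gradient descent are bounded and $\Delta_k=\calO(1/k)$.
\end{corollary}

For $\alpha=1/L$ this is known, with explicit constants and on a wider class of manifolds \citep[Theorem~1 and Proposition~2]{martinez}. Our argument does not require a ball containing the iterates to be identified first.

\section{Conclusion and future work}

The $\calO(1/k)$ rate of invex gradient descent follows from one weighted sum of its hypotheses, because the potential only has to decrease from some iteration onward. We have not tried to optimize the constants. For constrained programs with two different kernels, Proposition~\ref{prop:projected} shows that contraction of the projection is too weak. It would be useful to find a checkable compatibility condition between the kernels under which an analogue of \eqref{eq:key} holds.

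\appendix

\section{Proof of Theorems}
\label{sec:proofs}

\paragraph{Theorem~\ref{thm:main}} (Convergence of invex functions.)
\emph{Under Assumption~\ref{assum:triangle}, for an $L$-smooth $\eta$-invex $f$ with a minimizer $x^*$ and for $0<\alpha<2/L$, we have $\Delta_k=\calO(1/k)$. If $D_0\le M^2$, then \eqref{eq:explicit} holds.}

\begin{proof}
Fix $k$, and let $v=\eta(x_{k+1},x_k)=-\alpha\nabla f(x_k)$ and $u=\eta(x^*,x_k)$. At $x=x_k$, the three hypotheses read
\begin{align}
D_{k+1}&\le D_k+b\|v\|^2-c\inner vu && \text{by \eqref{eq:triangle} with $y=x_{k+1}$, $z=x^*$,} \tag{T}\\
0&\le\inner vu-\alpha\Delta_k && \text{by \eqref{eq:invex} with $y=x^*$, multiplied by $\alpha$,} \tag{I}\\
\Delta_{k+1}&\le\Delta_k-\sigma\|v\|^2 && \text{by \eqref{eq:smooth} with $y=x_{k+1}$.} \tag{S}
\end{align}
For $t\ge0$, the sum $\mathrm{(T)}+c\,\mathrm{(I)}+t\,\mathrm{(S)}$ is \eqref{eq:key}:
\begin{align*}
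D_{k+1}+t\Delta_{k+1}\le D_k+(t-c\alpha)\Delta_k+(b-\sigma t)\|v\|^2 .
\end{align*}
Take $t=c\alpha(k+1)$. Since $\sigma>0$, the last term is nonpositive for all large $k$. Thus $D_k+c\alpha k\Delta_k$ is eventually nonincreasing, and hence bounded above. As $D_k\ge0$, this proves $\Delta_k=\calO(1/k)$.

For the explicit bound, take $t=\theta+c\alpha(k+1)$. The last term is now nonpositive for every $k$, so
\begin{align*}
D_k+(\theta+c\alpha k)\Delta_k\le D_0+\theta\Delta_0\le\Big(1+\frac{\theta L}2\Big)M^2 .
\end{align*}
The final step uses $\Delta_0\le\frac L2D_0$, which is \eqref{eq:smooth} at $x=x^*$, where the gradient vanishes.
\end{proof}

\paragraph{Theorem~\ref{thm:strong}} (Convergence of strongly invex functions.)
\emph{If $f$ is also $\mu$-strongly $\eta$-invex, then $D_k\le(1-\delta)^k(1+\frac{\theta L}2)M^2$ for $k\ge1$, where $\delta=\min\{1,\frac{c\alpha\mu}{2+\theta\mu}\}$.}

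\begin{proof}
Let $E_k=D_k+\theta\Delta_k$. Strong invexity at $x=x^*$ gives $\Delta_k\ge\frac\mu2D_k$, so $E_k\le(\frac2\mu+\theta)\Delta_k$. By \eqref{eq:key} with $t=\theta$,
\begin{align*}
E_{k+1}\le E_k-c\alpha\Delta_k\le(1-\delta)E_k .
\end{align*}
The claim follows from $D_k\le E_k$ and $E_0\le(1+\frac{\theta L}2)M^2$.
\end{proof}

\paragraph{Proposition~\ref{prop:projected}} (Contraction does not suffice.)
\emph{For $f(x)=\frac12\|x-(1,\sqrt5)\|^2$ and $\calA=[-1,1]\times\{0\}$, there is an admissible kernel $\eta_2$ whose projection is nonexpansive and for which \eqref{eq:projected} with $\alpha=\frac12$ stays at $(\frac12,0)$.}

\begin{proof}
For $x=(p,q)$, write $m=\sqrt{1+q^2}$. The map $\Psi(p,q)=(pm,q)$ is a diffeomorphism of $\real^2$ that fixes $\calA$ pointwise. Let $J$ be its Jacobian, and define
\begin{align*}
\eta_2(y,x)=J(x)^{-1}\big(\Psi(y)-\Psi(x)\big),\qquad J(x)=\begin{bmatrix} m & pq/m\\ 0&1\end{bmatrix}.
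\end{align*}
A curve $\gamma$ satisfies \eqref{eq:curve} exactly when $\Psi\circ\gamma$ is affine. Since $\Psi(\calA)=\calA$ is convex, $\calA$ is $\eta_2$-invex. It is defined by the constraints $\pm\Psi_1-1\le0$ and $\pm\Psi_2\le0$. By the chain rule, each of these four functions satisfies \eqref{eq:invex} for $\eta_2$, with equality.

Next we compute the projection. Put $h(x)=p/m$. Then
\begin{align*}
\eta_2\big((s,0),x\big)=\Big(\frac{s-h(x)}{m},\,-q\Big),\qquad\text{so}\qquad \rho(x)=\big(\clip h(x),\,0\big),
\end{align*}
where $\clip$ maps a real number to the nearest point of $[-1,1]$. Wherever $|h|\le1$, we have
\begin{align*}
\|\nabla h\|^2=\frac1{m^2}+\frac{h^2q^2}{m^4}\le\frac{1+q^2}{m^2}=1 .
\end{align*}
Wherever $|h|>1$, the function $\clip h$ is locally constant. Along any unit-speed line segment, $\clip h$ is absolutely continuous, and by these two facts its derivative is at most $1$ in absolute value almost everywhere. Hence $\rho$ is $1$-Lipschitz, which is Assumption~\ref{assum:contraction}.

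Finally, the gradient step from $x_0=(\frac12,0)$ reaches $y_1=(\frac34,\frac{\sqrt5}2)$. There $m=\frac32$ and $h=\frac12$, so $x_1=\rho(y_1)=x_0$. The minimizer of $f$ over $\calA$ is $(1,0)$, and $f(x_0)-f(1,0)=\frac18$.
\end{proof}

\paragraph{Corollary~\ref{cor:hadamard}} (Geodesically convex functions on unbounded domains.)
\emph{On a Hadamard manifold with curvature at least $-\kappa^2$, for an $L$-smooth geodesically convex $f$ with a minimizer and for $0<\alpha<2/L$, the iterates are bounded and $\Delta_k=\calO(1/k)$.}

\begin{proof}
Inequalities (I) and (S) hold as before, and (S) gives $\sum_{j}d(x_j,x_{j+1})^2\le\Delta_0/\sigma$. By the Cauchy--Schwarz inequality, $d(x_k,x^*)\le d(x_0,x^*)+\sqrt{k\Delta_0/\sigma}$. By \eqref{eq:zeta}, inequality (T), and with it \eqref{eq:key}, holds at step $k$ with $c=2$ and $b=b_k=\calO(\sqrt k)$. For $t=2\alpha(k+1)$, we have $b_k-\sigma t\le0$ for all large $k$. Hence $d(x_k,x^*)^2+2\alpha k\Delta_k$ is bounded, which gives both claims.
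\end{proof}

\end{document}
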